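# A Short Proof of the Double Smoothing Tracking Bound for Smooth Convex Multiuser Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Simonetto and Leus showed that one projected primal-dual step per time instant tracks the saddle point of a doubly regularized Lagrangian, linearly and up to an error floor. Their theorem concerns smooth convex problems on compact sets, with bounded drift and a small enough stepsize. We give a short, self-contained proof with the same stepsize range, rate, and error term. It adds two tangent inequalities, splits one gradient difference, and expands a square. It needs no Slater point, no compact set of optimal multipliers, and no complementary slackness. The bound on the constraint gradients in the theorem must be read as a bound on the whole Jacobian: we show by an example that the statement is false if each gradient is only bounded separately.

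## I. INTRODUCTION

Consider $N$ users, of whom the $i$-th chooses a vector $\mathbf x_i$ in a set $X_i\subset\mathbb R^{n_i}$. At each time $k\ge0$ their joint decision $\mathbf x\in X:=\prod_i X_i\subset\mathbb R^n$ should solve

$$
\begin{aligned}
\underset{\mathbf x\in X}{\text{minimize}}\quad & f^k(\mathbf x):=\sum_{i=1}^N f_i^k(\mathbf x_i)+c^k(\mathbf x)\\
\text{subject to}\quad & d_j^k(\mathbf x)\le0,\qquad j=1,\dots,m.
\end{aligned}\tag{1}
$$

Simonetto and Leus [1] regularize the Lagrangian of (1) in both variables and take one projected gradient step before the data change. For smooth convex data, bounded drift, and a small stepsize, their Theorem 1 bounds the next tracking error by a fixed fraction of the current one plus a drift term.

The proof in [1] is a sketch whose main estimate comes from Koshal, Nedić, and Shanbhag [2, Lemma 3.4 and Theorem 3.5]. That analysis, restated in [3], [4], treats the saddle-point problem as a variational inequality. It confines the optimal multipliers to a compact set by means of a Slater point, and shows that the primal-dual operator is strongly monotone and Lipschitz over that set. To this, [1] adds a proposition on the drift of the multipliers, proved by complementary slackness. The feedback methods of [5], [6] build on the same analysis, while the abstract linear tracking bound of [7] takes contraction as a hypothesis. The nonconvex analysis of [8] is local and requires second derivatives.

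In this paper we prove the theorem directly, with three savings.

1. We compare only two points, the iterate and the current saddle point, and vary $\mathbf x$ with the multiplier frozen at its iterate value. The size of the optimal multiplier never enters, so the compact dual set and the duality theory behind it are not needed.
2. We bound the primal and the dual gradient differences separately by multiples of the total error. The two multiples are exactly the two terms in the constant of [1], so that constant requires no further calculation.
3. We obtain each optimal multiplier by maximizing a parabola on a half-line. The proposition on its drift then becomes one sentence.

The saving is in the supporting work, and we claim no new convergence mechanism. Expanding the square after a nonexpansive projection is classical [9] and is also used in [2]. Adding tangent inequalities is Rockafellar's argument for the monotonicity of saddle operators [10]; our inequality (9) is the monotonicity estimate of [2] at a single pair of points. The multiplier formula and the final triangle inequality appear in [1]. None of these works is invoked in the proof.

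## II. ASSUMPTIONS AND NOTATION

Vector norms are Euclidean and matrix norms are spectral. We write $\mathbf d^k=(d_1^k,\dots,d_m^k)^\top$, and $\mathbf J^k(\mathbf x)\in\mathbb R^{m\times n}$ for its Jacobian.

*Assumption 1:* Every $X_i$ is nonempty, compact, and convex. All $f^k$ and $d_j^k$ are convex and continuously differentiable.

*Assumption 2:* On $X$ and for all $k$, the gradient $\nabla f^k$ is $L$-Lipschitz and each $\nabla d_j^k$ is $L_j$-Lipschitz.

These are the first two assumptions of [1]. We do not use its Slater condition. Nor do we use its condition on the communication graph, which allows the users to compute the iterates locally but does not change the iterates.

We use two textbook properties of the projection $\mathrm P_C$ onto a nonempty closed convex set $C$. It is nonexpansive, and a minimizer $\mathbf y$ of a differentiable function $\phi$ over $C$ satisfies $\mathbf y=\mathrm P_C[\mathbf y-\alpha\nabla\phi(\mathbf y)]$ for every $\alpha>0$. The projection onto the nonnegative orthant is written $[\,\cdot\,]_+$.

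## III. DOUBLE SMOOTHING AND THE PRIMAL-DUAL ALGORITHM

Given $\nu,\epsilon>0$, the regularized Lagrangian is

$$
\mathcal L^k(\mathbf x,\boldsymbol\lambda):=f^k(\mathbf x)+\frac\nu2\|\mathbf x\|^2+\boldsymbol\lambda^\top\mathbf d^k(\mathbf x)-\frac\epsilon2\|\boldsymbol\lambda\|^2. \tag{2}
$$

The point to be tracked is its saddle point $\mathbf z^{k,\rm opt}=(\mathbf x^{k,\rm opt},\boldsymbol\lambda^{k,\rm opt})$. That is, $\mathbf x^{k,\rm opt}$ minimizes $\mathcal L^k(\cdot,\boldsymbol\lambda^{k,\rm opt})$ over $X$, and $\boldsymbol\lambda^{k,\rm opt}$ maximizes $\mathcal L^k(\mathbf x^{k,\rm opt},\cdot)$ over $\mathbb R^m_+$. Since (2) is a separate concave parabola in each $\lambda_j$,

$$
\boldsymbol\lambda^{k,\rm opt}=[\mathbf d^k(\mathbf x^{k,\rm opt})]_+/\epsilon. \tag{3}
$$

Existence and uniqueness of this point are part of the setting of [1]. Remark 1 below shows that Assumption 1 suffices for both.

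The algorithm starts from $\mathbf v(0)\in X$ and $\boldsymbol\mu(0)=\mathbf 0$. In stacked form, it updates $\boldsymbol\zeta(k)=(\mathbf v(k),\boldsymbol\mu(k))$ by

$$
\begin{aligned}
\mathbf v(k+1)&=\mathrm P_X\big[\mathbf v(k)-\alpha\nabla_{\mathbf x}\mathcal L^k(\mathbf v(k),\boldsymbol\mu(k))\big],\\
\boldsymbol\mu(k+1)&=\big[\boldsymbol\mu(k)+\alpha\big(\mathbf d^k(\mathbf v(k))-\epsilon\boldsymbol\mu(k)\big)\big]_+.
\end{aligned}\tag{4}
$$

By the second property of projections, the update at time $k$ leaves $\mathbf z^{k,\rm opt}$ fixed.

## IV. TRACKING PROPERTIES OF THE ALGORITHM

The drift of the problem is limited as in [1, Assumption 5].

*Assumption 3:* For all $k$ and $j$,

$$
\|\mathbf x^{k+1,\rm opt}-\mathbf x^{k,\rm opt}\|\le\delta_{\mathbf x},\qquad
|d_j^{k+1}(\mathbf x^{k+1,\rm opt})-d_j^k(\mathbf x^{k,\rm opt})|\le\delta_d .
$$

Let $M_d$ and $M_\nu$ be finite constants such that

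$$
\|\mathbf J^k(\mathbf x)\|\le M_d,\qquad \|\boldsymbol\mu(k)\|\le M_\nu\qquad\text{for all }\mathbf x\in X,\ k\ge0. \tag{5}
$$

Section V explains why $M_d$ must bound the Jacobian. Put $\rho=\min\{\nu,\epsilon\}$, $L_d=\|(L_1,\dots,L_m)\|$, and

$$
L_{\nu,\epsilon}=\sqrt{(L+\nu+M_d+M_\nu L_d)^2+(M_d+\epsilon)^2}. \tag{6}
$$

**Theorem 1** ([1, Theorem 1]): *Suppose that Assumptions 1–3 and the bounds (5) hold, and that $0<\alpha<2\rho/L_{\nu,\epsilon}^2$. Then $r:=\sqrt{1-2\rho\alpha+\alpha^2L_{\nu,\epsilon}^2}<1$, and for every $k\ge0$*

$$
\|\boldsymbol\zeta(k+1)-\mathbf z^{k+1,\rm opt}\|\le r\,\|\boldsymbol\zeta(k)-\mathbf z^{k,\rm opt}\|+\sqrt{\delta_{\mathbf x}^2+m\delta_d^2/\epsilon^2}. \tag{7}
$$

*Proof:* The number $r$ is real because $L_{\nu,\epsilon}\ge\rho$, and $r<1$ by the choice of $\alpha$. Fix $k$ and omit it from the functions. Write $(\mathbf v,\boldsymbol\mu)=\boldsymbol\zeta(k)$ and $(\mathbf x,\boldsymbol\lambda)=\mathbf z^{k,\rm opt}$, and set

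$$
\mathbf a=\mathbf v-\mathbf x,\qquad \mathbf b=\boldsymbol\mu-\boldsymbol\lambda,\qquad e=\|(\mathbf a,\mathbf b)\|,
$$

$$
\mathbf p=\nabla_{\mathbf x}\mathcal L(\mathbf v,\boldsymbol\mu)-\nabla_{\mathbf x}\mathcal L(\mathbf x,\boldsymbol\lambda),\qquad \mathbf q=\mathbf d(\mathbf v)-\mathbf d(\mathbf x).
$$

The update (4) fixes $(\mathbf x,\boldsymbol\lambda)$ and projections are nonexpansive, so

$$
\begin{aligned}
\|\boldsymbol\zeta(k+1)-\mathbf z^{k,\rm opt}\|^2
&\le\|\mathbf a-\alpha\mathbf p\|^2+\|\mathbf b+\alpha(\mathbf q-\epsilon\mathbf b)\|^2\\
&=e^2-2\alpha\big[\mathbf a^\top\mathbf p-\mathbf b^\top\mathbf q+\epsilon\|\mathbf b\|^2\big]+\alpha^2\big[\|\mathbf p\|^2+\|\mathbf q-\epsilon\mathbf b\|^2\big].
\end{aligned}\tag{8}
$$

*The first bracket is at least $\rho e^2$.* Since $\boldsymbol\mu,\boldsymbol\lambda\ge\mathbf 0$, both $\mathcal L(\cdot,\boldsymbol\mu)$ and $\mathcal L(\cdot,\boldsymbol\lambda)$ are $\nu$-strongly convex. Adding their tangent inequalities, taken at $\mathbf v$ and at $\mathbf x$ respectively, gives

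$$
\begin{aligned}
\mathbf a^\top\mathbf p&\ge\mathcal L(\mathbf v,\boldsymbol\mu)-\mathcal L(\mathbf x,\boldsymbol\mu)+\mathcal L(\mathbf x,\boldsymbol\lambda)-\mathcal L(\mathbf v,\boldsymbol\lambda)+\nu\|\mathbf a\|^2\\
&=\mathbf b^\top\mathbf q+\nu\|\mathbf a\|^2,
\end{aligned}\tag{9}
$$

because the terms of (2) that depend on only one variable cancel.

*The second bracket is at most $L_{\nu,\epsilon}^2e^2$.* We have

$$
\mathbf p=\nabla_{\mathbf x}\mathcal L(\mathbf v,\boldsymbol\mu)-\nabla_{\mathbf x}\mathcal L(\mathbf x,\boldsymbol\mu)+\mathbf J(\mathbf x)^\top\mathbf b. \tag{10}
$$

On the convex set $X$, the map $\nabla_{\mathbf x}\mathcal L(\cdot,\boldsymbol\mu)$ is Lipschitz with constant $L+\nu+\sum_j\mu_jL_j\le L+\nu+M_\nu L_d$, and $\mathbf d$ is $M_d$-Lipschitz. As $\|\mathbf a\|,\|\mathbf b\|\le e$,

$$
\|\mathbf p\|\le(L+\nu+M_\nu L_d+M_d)\,e,\qquad \|\mathbf q-\epsilon\mathbf b\|\le(M_d+\epsilon)\,e,
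$$

and these two factors are the ones in (6).

Thus (8) gives $\|\boldsymbol\zeta(k+1)-\mathbf z^{k,\rm opt}\|\le re$. By (3), nonexpansiveness of $[\,\cdot\,]_+$, and Assumption 3, each optimal multiplier moves by at most $\delta_d/\epsilon$, so $\|\mathbf z^{k+1,\rm opt}-\mathbf z^{k,\rm opt}\|^2\le\delta_{\mathbf x}^2+m\delta_d^2/\epsilon^2$. The triangle inequality yields (7). ∎

Iterating (7) gives the error floor

$$
\limsup_{k\to\infty}\|\boldsymbol\zeta(k)-\mathbf z^{k,\rm opt}\|\le\frac{\sqrt{\delta_{\mathbf x}^2+m\delta_d^2/\epsilon^2}}{1-r}.
$$

*Remark 1:* The saddle point exists and is unique under Assumption 1 alone, by the known link between dual regularization and quadratic penalties (see, e.g., [11]). Maximizing the parabolas in (2) gives

$$
\max_{\boldsymbol\lambda\ge\mathbf 0}\mathcal L^k(\mathbf x,\boldsymbol\lambda)=f^k(\mathbf x)+\frac\nu2\|\mathbf x\|^2+\frac1{2\epsilon}\big\|[\mathbf d^k(\mathbf x)]_+\big\|^2 .
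$$

This function is strongly convex and continuously differentiable, so it has a unique minimizer $\mathbf x$ on the compact convex set $X$. Its gradient there is $\nabla_{\mathbf x}\mathcal L^k(\mathbf x,\boldsymbol\lambda)$ with $\boldsymbol\lambda=[\mathbf d^k(\mathbf x)]_+/\epsilon$. By the first-order condition, $\mathbf x$ also minimizes the convex function $\mathcal L^k(\cdot,\boldsymbol\lambda)$ over $X$, so $(\mathbf x,\boldsymbol\lambda)$ is a saddle point. Conversely, the primal part of any saddle point minimizes the displayed function, and (3) then determines its dual part.

*Remark 2:* The constant $M_\nu$ depends on the iterates, and hence on $\alpha$. Theorem 1 also holds if $M_\nu$ bounds $\|\boldsymbol\lambda^{k,\rm opt}\|$ for all $k$ instead of $\|\boldsymbol\mu(k)\|$. It suffices to freeze the other multiplier, replacing (10) by

$$
\mathbf p=\nabla_{\mathbf x}\mathcal L(\mathbf v,\boldsymbol\lambda)-\nabla_{\mathbf x}\mathcal L(\mathbf x,\boldsymbol\lambda)+\mathbf J(\mathbf v)^\top\mathbf b .
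$$

By (3), one may then take $M_\nu=\epsilon^{-1}\sup_{k,\,\mathbf x\in X}\|[\mathbf d^k(\mathbf x)]_+\|$ whenever this is finite. Constants involving only the optimal multipliers also occur in the local analysis of [8].

*Remark 3:* A footnote in [1] allows the dual iterates to be projected onto a bounded set. The proof is unchanged for any closed convex subset of $\mathbb R^m_+$ that contains all $\boldsymbol\lambda^{k,\rm opt}$, since the update still fixes $\mathbf z^{k,\rm opt}$.

## V. A NUMERICAL EXAMPLE

In [1], $M_d$ is printed as the maximum of $\|\nabla d_j^k(\mathbf x)\|$ over $\mathbf x\in X$, for all $j$ and $k$. Taken literally, this bounds the rows of the Jacobian one at a time. The corresponding constants in [3, Assumption 4] and [6, Eq. (19)] bound the whole matrix, as (5) does. Under the row-wise reading the theorem is false.

Take one user, $X=[-1,1]$, $f^k=0$, and $m=100$ constraint functions $d_j^k(x)=x$. Choose $\nu=\epsilon=1$, $\alpha=0.1$, and $v(0)=1$. All five assumptions of [1] hold, with Slater point $-1$, $L=0$, $L_j=0.01$, and $\delta_{\mathbf x}=\delta_d=0$. The saddle point is $\mathbf z^{k,\rm opt}=\mathbf 0$.

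The recursion $\mu_j(k+1)=[0.9\,\mu_j(k)+0.1\,v(k)]_+$ keeps every $\mu_j(k)$ in $[0,1]$, so $\sup_k\|\boldsymbol\mu(k)\|\le10$, while $L_d=0.1$. The row-wise value $M_d=1$ would therefore give $L_{\nu,\epsilon}^2\le13$, and $\alpha=0.1<2/13$ would be admissible. However, $v(1)=0.9$ and $\mu_j(1)=0.1$ for all $j$, so

$$
\|\boldsymbol\zeta(1)\|^2=1.81>1=\|\boldsymbol\zeta(0)\|^2,
$$

which contradicts (7). When only a row-wise bound is available, multiplying it by $\sqrt m$ gives a valid $M_d$.
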